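# The Exact Value of Bilateral Trade in Non-Stationary Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

An intermediary repeatedly posts prices to a seller and a buyer, sees only whether they trade, and must be globally budget balanced. Known algorithms compete with the best budget-balanced distribution over prices when the market is nearly stationary, and fall back to the best fixed price otherwise. We determine what can be achieved with no stationarity at all.

Split the rounds into groups, give each group the best price distribution that balances its own budget, and take the least favorable split. One algorithm attains this *segmentation benchmark* up to $\tilde{\mathcal O}(T^{4/5})$ on every sequence of smooth or discrete valuation distributions. Conversely, for every market and every algorithm, some ordering of the rounds holds the algorithm to the benchmark plus $\tilde{\mathcal O}(T^{2/3})$. It is therefore the strongest learnable benchmark that does not depend on the order of the rounds, and it can be twice what earlier algorithms guarantee.

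We prove that the exponent $4/5$ is optimal. Finally, for $R\in[T^{3/4},T^{4/5}]$, regret $\tilde{\mathcal O}(R)$ against the earlier baselines is compatible with regret $\tilde{\mathcal O}(TR^{-1/4})$ against the new one. This trade-off is tight against adaptive adversaries.

## 1 Introduction

In repeated bilateral trade [Cesa-Bianchi et al., 2021], a learner posts prices to $T$ successive seller–buyer pairs and seeks to maximize the Gain from Trade (GFT). Under Global Budget Balance (GBB), introduced by Bernasconi et al. [2024], it may use past profits to subsidize later trades. Two baselines have been studied: the best fixed price $\mathsf{Opt}^{\mathrm F}$, and the best distribution over price pairs that breaks even in expectation, $\mathsf{Opt}^{\mathrm D}$. The second can be twice the first.

In adversarial markets, $\mathsf{Opt}^{\mathrm F}$ is learnable and $\mathsf{Opt}^{\mathrm D}$ is not [Bernasconi et al., 2024]. In the worst case, no algorithm secures more than half of $\mathsf{Opt}^{\mathrm D}$ [Ma et al., 2026]. In smooth i.i.d. markets, $\mathsf{Opt}^{\mathrm D}$ is learnable [Lunghi et al., 2026b].

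Lunghi et al. [2026a] asked for an algorithm that interpolates between these regimes. For a market at total variation distance $C$ from a smooth stationary one, they guarantee
$$\max\{\mathsf{Opt}^{\mathrm D}-\mathcal O(C\log T),\ \mathsf{Opt}^{\mathrm F}\}-\tilde{\mathcal O}(T^{3/4}).$$
Any market that divides its time between two distinct regimes has $C=\Omega(T)$, and there this guarantee reduces to the fixed price. The known impossibility results concern particular hard markets, so they do not tell us whether this loss is necessary elsewhere. We therefore ask:

> *How much gain from trade can a budget-balanced learner secure in each given market, and can one algorithm secure that amount in all markets?*

### 1.1 Our Results and Techniques

For a set of rounds $S$, let $V(S)$ be the value of $\mathsf{Opt}^{\mathrm D}$ computed on $S$ alone. We show that the answer is
$$\mathsf{Opt}^{\mathrm S}:=\min_{\text{partitions }\{S_j\}\text{ of }[T]}\ \sum_j V(S_j).$$
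One algorithm attains $\mathsf{Opt}^{\mathrm S}$ with one-bit feedback. No algorithm beats it in the worst order of arrival, even if it is designed for the market at hand.

The benchmark equals $\mathsf{Opt}^{\mathrm D}$ in i.i.d. markets and dominates both terms in the maximum above. It can approach $2\,\mathsf{Opt}^{\mathrm F}$ even when $C=\Omega(T)$. Thus the best fixed price is not the limit of learning in adversarial markets.

**Table 1:** Known and new bounds under one-bit feedback.

| | Baseline | Market | Regret |
|---|---|---|---|
| Bernasconi et al. [2024], Chen et al. [2025] | $\mathsf{Opt}^{\mathrm F}$ | arbitrary | $\tilde\Theta(T^{3/4})$ |
| Bernasconi et al. [2024] | $\mathsf{Opt}^{\mathrm D}$ | arbitrary | $\Omega(T)$ |
| Lunghi et al. [2026a] | $\mathsf{Opt}^{\mathrm D}$ | within $C$ of one smooth law | $\tilde{\mathcal O}(T^{3/4}+C)$ |
| **This paper** | $\mathsf{Opt}^{\mathrm S}$ | any sequence of smooth laws | $\tilde\Theta(T^{4/5})$ |
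| **This paper** | $\mathsf{Opt}^{\mathrm S}+\Omega(T)$ | every market, in its worst order | $\Omega(T)$ |

**One Learner per Shadow Price.** We build on the primal-dual scheme of Lunghi et al. [2026a], including their use of the logarithmic ratio between GFT and revenue in place of Slater's condition. We make the multiplier a function of the current balance and keep a separate primal learner for each range of multipliers. The run then produces a partition of the rounds, and its total GFT is nearly the sum of $V$ over the parts.

**Why Segmentation?** A GBB learner can save but cannot borrow. If the groups in which money is most valuable arrive first, saving is useless, and each group effectively pays for itself.

**A New Exponent.** With $\varepsilon\approx T^{-1/5}$, our lower bound concatenates about $1/\varepsilon$ independent hard instances of length $\varepsilon^{-4}$. The difficulty is that $\mathsf{Opt}^{\mathrm S}$ is a minimum over partitions, so mixing the instances could erase their hidden gains. We prevent this by encoding the order of the shadow prices in the sellers' distributions.

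**Relation to Learning With Sample Path Constraints.** The idea of convexifying an unattainable constrained benchmark is due to Mannor et al. [2009]. For finite games with observed actions and asymptotic constraints, they show that the convex hull of the reward in hindsight is attainable, and that it is the highest attainable function when there is one constraint. Our benchmark is the analogue of that hull, with valuation distributions as the opponent's actions, and Theorem 3.2 is a finite-time analogue of their tightness result. In our setting the opponent has infinitely many actions, neither these actions nor the rewards are observed, and the constraint must hold exactly.

## 2 Preliminaries

Throughout, $T$ exceeds a suitable absolute constant, and $M:=8\ln T$.

**Learning Protocol.** In round $t$, an adversary selects a distribution $\mathcal L_t$ on $[0,1]^2$, from which fresh valuations $(s_t,b_t)$ are drawn. The learner posts $a_t=(p_t,q_t)\in[0,1]^2$. With $Z_t=\mathbb I(s_t\le p_t,\ b_t\ge q_t)$, the outcomes are $\mathsf{GFT}_t=(b_t-s_t)Z_t$ and $\mathsf{Rev}_t=(q_t-p_t)Z_t$. We write $\mathsf{Alg}=\sum_t\mathsf{GFT}_t$.

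**Feedback.** Our algorithms see only $Z_t$. Our regret lower bounds also allow *two-bit* feedback, which reveals the two agents' decisions separately.

**Budget Balance.** Let $B_t=\sum_{\tau\le t}\mathsf{Rev}_\tau$. An algorithm is GBB if $B_T\ge0$ almost surely against every adversary. As Bernasconi et al. [2024] note, this forces $B_t\ge 0$ for all $t$, since all later valuations could be $(1,0)$. Summation by parts then gives, for any $\kappa_1\ge\dots\ge\kappa_T\ge\kappa_{T+1}=0$,
$$\sum_t\kappa_t\,\mathsf{Rev}_t=\sum_t(\kappa_t-\kappa_{t+1})B_t\ge0. \tag{1}$$

**Baselines.** Let $g_t(a)$ and $r_t(a)$ be the expected GFT and revenue of a pair $a$ under $\mathcal L_t$. We extend them linearly to distributions $\pi$ over pairs. Let $F_t(p,q)=\mathcal L_t(s\le p,\ b\ge q)$. A subscript $S\subseteq[T]$ denotes a sum over $t\in S$. Define
$$V(S)=\sup\{g_S(\pi): r_S(\pi)\ge0\},\qquad \mathsf{Opt}^{\mathrm D}=V([T]),\qquad \mathsf{Opt}^{\mathrm F}=\sup_p g_{[T]}(p,p),$$
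and define $\mathsf{Opt}^{\mathrm S}$ as in Section 1.1. Individual sequences of valuations correspond to point masses $\mathcal L_t$.

Writing $b-s=(p-s)+(b-q)+(q-p)$ gives the decomposition of Lunghi et al. [2026b]:
$$(g_t+\lambda r_t)(p,q)=\int_0^pF_t(x,q)\,dx+\int_q^1F_t(p,y)\,dy+(1+\lambda)(q-p)F_t(p,q). \tag{2}$$
For $\lambda\ge0$, the right side is $(3+\lambda)$-Lipschitz in $F_t$ for the supremum norm.

**Environment.** An *oblivious* adversary fixes the *market* $(\mathcal L_1,\dots,\mathcal L_T)$ in advance. An *adaptive* adversary may choose $\mathcal L_t$ using the past, and baselines are then computed on the realized sequence of distributions.

A distribution is $\sigma$-smooth if its density is at most $1/\sigma$. Let $c_t$ be the total variation distance from $\mathcal L_t$ to the set of $\sigma$-smooth distributions, and let $C_\sigma=\sum_tc_t$. A set of area $A$ then has $\mathcal L_t$-mass at most $A/\sigma+c_t$.

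The corruption of Lunghi et al. [2026a] is $C=\sum_t\|\mathcal L_t-\mathcal P\|_{\mathrm{TV}}$ for a *single* $\sigma$-smooth $\mathcal P$. Thus $C_\sigma\le C$, and $C_\sigma=0$ for every sequence of $\sigma$-smooth laws, however fast it changes. The notation $\tilde{\mathcal O}$ hides powers of $\log T$ and a factor $1/\sigma$.

## 3 Main Results and Proof Plan

**Theorem 3.1.** *There is a GBB algorithm with one-bit feedback, knowing only $T$, that against every adversary guarantees with probability $1-\mathcal O(1/T)$:*
$$\mathsf{Alg}\ge\mathsf{Opt}^{\mathrm S}-\mathcal O(C_\sigma\log T)-\tilde{\mathcal O}(T^{4/5}).$$
*If all valuations lie in a set whose points are at least $T^{-1/5}$ apart, the bound holds without the term in $C_\sigma$.*

Some regularity is necessary, because without it $\mathsf{Opt}^{\mathrm D}$ is unlearnable even in i.i.d. markets [Lunghi et al., 2026b, Theorem 3.1]. The converse needs no regularity.

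**Theorem 3.2.** *Fix any distributions $\mathcal L_1,\dots,\mathcal L_T$ and any GBB algorithm. The algorithm may depend on this collection, and may observe the valuations and their distribution after each round. Then, for some ordering of the collection,*
$$\mathbb E[\mathsf{Alg}]\le\mathsf{Opt}^{\mathrm S}+\tilde{\mathcal O}(T^{2/3}).$$

Together, the two theorems characterize learnability. Take any class of $\sigma$-smooth markets that is closed under reordering. *An order-invariant benchmark admits sublinear regret on this class if and only if it is at most $\mathsf{Opt}^{\mathrm S}+o(T)$ uniformly on the class.*

**Theorem 3.3.** *For every GBB algorithm with two-bit feedback, there is an oblivious market of $\frac15$-smooth distributions with*
$$\mathsf{Opt}^{\mathrm S}-\mathbb E[\mathsf{Alg}]=\Omega\big(T^{4/5}/\log^{7/5}T\big).$$

The last result concerns learners that must also keep a faster rate against the earlier baselines.

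**Theorem 3.4.** *Let $R\in[T^{3/4},T^{4/5}]$.*

*(a) There is a GBB algorithm with one-bit feedback that against every adversary guarantees, with probability $1-\mathcal O(1/T)$, both*
$$\mathsf{Alg}\ge\max\{\mathsf{Opt}^{\mathrm D}-\mathcal O(C\log T),\ \mathsf{Opt}^{\mathrm F}\}-\tilde{\mathcal O}(R)$$
*and*
$$\mathsf{Alg}\ge\mathsf{Opt}^{\mathrm S}-\mathcal O(C_\sigma\log T)-\tilde{\mathcal O}(TR^{-1/4}).$$

*(b) Suppose a GBB algorithm with two-bit feedback has $\mathbb E[\mathsf{Opt}^{\mathrm F}-\mathsf{Alg}]\le R$ against all adaptive $\frac15$-smooth adversaries. Then $\mathbb E[\mathsf{Opt}^{\mathrm S}-\mathsf{Alg}]=\tilde\Omega(TR^{-1/4})$ against one of them.*

Taking $R=T^{3/4}$ keeps the whole guarantee of Lunghi et al. [2026a] and adds regret $\tilde{\mathcal O}(T^{13/16})$ against $\mathsf{Opt}^{\mathrm S}$. We do not know whether part (b) holds for oblivious adversaries.

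Section 4 develops the benchmark, and Section 5 discretizes prices. Sections 6 and 7 prove the upper bounds. Section 8 proves Theorem 3.2, and Section 9 proves the regret lower bounds.

## 4 The Segmentation Benchmark and Its Dual

Define
$$D_S(\lambda)=\sup_a\,(g_S+\lambda r_S)(a),\qquad \rho_S=\sup_a r_S(a)\ge0.$$
The first lemma is a form of the logarithmic relation between GFT and revenue found by Bernasconi et al. [2024]. It holds on every set of rounds and requires no feasibility.

**Lemma 4.1.** *For every $S$, $D_S(1)\le4\rho_S\ln T+4|S|/T$.*

*Proof.* We first show that $(g_S+r_S)(p,q)\le g_S(p,p)+g_S(q,q)$, one valuation pair at a time. A common price never produces negative GFT, so we may assume that $(p,q)$ trades. The left side then receives $b-s+q-p$.

- If $p\le q$, both common prices trade, and $q-p\le b-s$.
- If $p>q$ and either $s\le q$ or $b\ge p$, one of the common prices trades, which suffices.
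- Otherwise $s>q$ and $b<p$, so $b-s+q-p<0$.

Next, $F_S(x,y)\le\min\{|S|,\rho_S/(y-x)\}$ for $x<y$. By (2),
$$g_S(p,p)\le2\int_0^1\min\{|S|,\rho_S/z\}\,dz\le 2|S|/T+2\rho_S\ln T.\qquad\square$$

**Lemma 4.2.** *For every $S$, $V(S)=\inf_{\lambda\ge0}D_S(\lambda)$ and $\min_{\lambda\in[0,M]}D_S(\lambda)\le V(S)+4|S|/T$.*

*Proof.* Weak duality gives $V(S)\le D_S(\lambda)$. If $\rho_S>0$, the program defining $V(S)$ is strictly feasible, and strong duality applies. If $\rho_S=0$, then $b\le s$ almost surely in each round of $S$, so $D_S(0)\le0\le V(S)$.

Pairs with positive revenue have nonnegative GFT. Hence, for $\lambda\ge M$, Lemma 4.1 gives $D_S(\lambda)\ge M\rho_S\ge D_S(1)-4|S|/T$. This proves the second claim. $\square$

**Proposition 4.3.** *We have $\mathsf{Opt}^{\mathrm F}\le\mathsf{Opt}^{\mathrm S}\le\mathsf{Opt}^{\mathrm D}$ and $\mathsf{Opt}^{\mathrm S}\ge\mathsf{Opt}^{\mathrm D}-2(3+M)C-4$.*

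*Proof.* A fixed price is feasible on every group, and the trivial partition has value $\mathsf{Opt}^{\mathrm D}$.

For the last claim, let $\bar v$ be the minimum over $[0,M]$ of the dual function of one round with law $\mathcal P$. Let $C(S)=\sum_{t\in S}\|\mathcal L_t-\mathcal P\|_{\mathrm{TV}}$. By (2) and Lemma 4.2,
$$|S|\bar v-(3+M)C(S)-4|S|/T\ \le\ V(S)\ \le\ |S|\bar v+(3+M)C(S). \tag{3}$$
Sum the left inequality over a partition, and apply the right one to $[T]$. $\square$

**Example.** Fix $\delta\in(0,1/8]$. Let half the rounds have valuations $(0,\frac12-\delta)$ and half $(\frac12+\delta,1)$. Then $C\ge T/2\ge\mathsf{Opt}^{\mathrm D}$ for every $\mathcal P$, so the earlier guarantee is $\mathsf{Opt}^{\mathrm F}=(\frac12-\delta)T/2$.

In any group, post $(\frac12+\delta,\frac12-\delta)$ with probability $1-8\delta$. Otherwise post the valuations of the group's more frequent type. The average revenue is at least $4\delta(\frac12-\delta)-2\delta(1-8\delta)\ge0$, and the first pair always trades. Hence $\mathsf{Opt}^{\mathrm S}\ge2(1-8\delta)\,\mathsf{Opt}^{\mathrm F}$, and Theorem 3.1 attains this in every order of arrival.

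## 5 From Continuous to Discrete Prices

Let $\mathcal G_K=\{0,\frac1K,\dots,1\}^2$ and $\mathcal G_K^+=\{(p,q)\in\mathcal G_K:p\le q\}$. To *round* a pair means to move $p$ up and $q$ down to the grid.

Let $E_K$ be the infimum of $\sum_te_t$ over numbers $e_t\ge0$ and maps $a\mapsto\hat a\in\mathcal G_K$ such that, for all $a$ and $t$,
$$g_t(\hat a)\ge g_t(a)-e_t,\qquad r_t(\hat a)\ge r_t(a)-e_t.$$

**Lemma 5.1.** *Always $E_K\le4T/(\sigma K)+C_\sigma$. If all valuations lie in a set $X$ whose points are at least $1/K$ apart, then $E_K\le2T/K$.*

*Proof.* Rounding preserves every trade and lowers its revenue by at most $2/K$. New trades come from a region of area at most $2/K$, and each has GFT and revenue at least $-1$. This gives the first bound.

For the second, lower $p$ and raise $q$ to the nearest points of $X$, and then round. The set of trades is unchanged, and each loses at most $2/K$ in revenue. If one of the two points does not exist, the pair never trades, and we take $\hat a=(0,1)$. $\square$

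## 6 A Primal-Dual Algorithm With Experts

As in queue-based methods [Neely, 2010], we read the multiplier off the balance:
$$\lambda_t=M\big(1-B_{t-1}/\sqrt T\big)^+.$$
Round $t$ is a *saving round* if $B_{t-1}<1$. Let $S_0$ be the set of saving rounds. The primal reward is
$$u_t=\lambda_tr_t\quad(t\in S_0),\qquad\qquad u_t=g_t+\lambda_tr_t\quad(t\notin S_0).$$
An *expert* $h$ recommends, from past observations, a distribution $h_t$ on $\mathcal G_K$. In saving rounds, $h_t$ must be supported on $\mathcal G_K^+$.

> **Algorithm 1.** Input: $K\ge6$, a finite family $\mathcal H$ of experts, and a finite set $\mathcal Y$ of pairs.
>
> Set $\eta=1/(MK^3)$ and $\omega_1(h)=1/|\mathcal H|$. In round $t$:
>
> 1. Let $y_t$ be $\omega_t$ normalized to sum to one, and let $\pi_t=\sum_hy_t(h)h_t$.
> 2. In a saving round, post $a_t\sim\pi_t$ and set $\hat\ell_t(a)=\lambda_t(1-\mathsf{Rev}_t)\,\mathbb I(a=a_t)/\pi_t(a)$.
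> 3. Otherwise, take one of four branches.
>    - With probability $1-3/K$, post $a_t\sim\pi_t$. Set $\hat\ell_t(a)=\dfrac{(1+\lambda_t)(1-\mathsf{Rev}_t)\,\mathbb I(a=a_t)}{(1-3/K)\,\pi_t(a)}$.
>    - With probability $1/K$, post $p_t$ uniform on $[0,1]$ and $q_t$ uniform on the grid. Set $\hat\ell_t(p,q)=K(K+1)\,\mathbb I(q=q_t)\big(1-Z_t\,\mathbb I(p_t\le p)\big)$.
>    - With probability $1/K$, post $p_t$ uniform on the grid and $q_t$ uniform on $[0,1]$. Set $\hat\ell_t(p,q)=K(K+1)\,\mathbb I(p=p_t)\big(1-Z_t\,\mathbb I(q_t\ge q)\big)$.
>    - With probability $1/K$, post a uniform element of $\mathcal Y$ (a *spare probe*). Set $\hat\ell_t=0$.
> 4. Let $\hat\ell_t(h)=\mathbb E_{a\sim h_t}\hat\ell_t(a)$ and $\omega_{t+1}(h)=\omega_t(h)/(1+\eta\hat\ell_t(h))$.

Spare probes matter only for Theorem 3.4(a). The update is a variant of EXP4 [Auer et al., 2002] with implicit exploration [Neu, 2015]. Below, $\mathbb E_t$ conditions on the past and on $\mathcal L_t$. The next lemma is proved in Appendix B.

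**Lemma 6.1.** *Run the update of Step 4 with any $\eta>0$ and any estimates $\hat\ell_t(h)\ge0$. Let $\ell_t(h)=\mathbb E_t\hat\ell_t(h)$, and suppose $\mathbb E_t\sum_hy_t(h)\hat\ell_t(h)^2\le\Sigma$ in every round. With probability at least $1-2/T$, every $h$ satisfies*
$$\sum_t\big(\langle y_t,\ell_t\rangle-\ell_t(h)\big)\le\frac{2\ln(T|\mathcal H|)}{\eta}+\eta\Sigma T.$$

**Proposition 6.2.** *Algorithm 1 is GBB. With probability at least $1-3/T$,*
$$\mathsf{Alg}\ge\max_{h\in\mathcal H}\sum_tu_t(h_t)-\mathcal O\big(MT/K+MK^3\ln(T|\mathcal H|)\big).$$

*Proof.* Saving rounds have nonnegative revenue. Every other round starts with balance at least $1$ and loses at most $1$. So the algorithm is GBB.

*Primal part.* Let $a$ lie in the support of $\pi_t$, which contains the support of every $h_t$. In a saving round, $\mathbb E_t\hat\ell_t(a)=\lambda_t-u_t(a)$. In any other round, (2) gives $\mathbb E_t\hat\ell_t(a)=3+\lambda_t-u_t(a)$. By Jensen's inequality, summing over the branches,
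$$\mathbb E_t\sum_hy_t(h)\hat\ell_t(h)^2\le\mathbb E_t\sum_a\pi_t(a)\hat\ell_t(a)^2\le8(1+M)^2(K+1)^2+2K(K+1).$$
Lemma 6.1 therefore gives the claimed bound with $\sum_tu_t(\pi_t)$ in place of $\mathsf{Alg}$.

GFT is nonnegative in saving rounds, so in every round
$$\mathbb E_t[\mathsf{GFT}_t+\lambda_t\mathsf{Rev}_t]\ge u_t(\pi_t)-6(1+M)/K.$$
By the Azuma–Hoeffding inequality, with probability at least $1-1/T$,
$$\mathsf{Alg}+\sum_t\lambda_t\mathsf{Rev}_t\ge\sum_tu_t(\pi_t)-\mathcal O\big(MT/K+M\sqrt{T\ln T}\big).$$

*Dual part.* Let $\Phi(B)=\int_0^BM(1-z/\sqrt T)^+dz\le M\sqrt T/2$. Its derivative is $M/\sqrt T$-Lipschitz and equals $\lambda_t$ at $B_{t-1}$. Hence
$$\lambda_t\mathsf{Rev}_t\le\Phi(B_t)-\Phi(B_{t-1})+\frac{M}{2\sqrt T},$$
and so $\sum_t\lambda_t\mathsf{Rev}_t\le M\sqrt T$. The square-root terms are absorbed because $T/K+K^3\ge T^{3/4}$. $\square$

## 7 Putting Everything Together

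Fix an integer $N$. Assign each round $t\notin S_0$ to the group $S_j$ with $j=\max\{1,\lceil N\lambda_t/M\rceil\}$. The learner knows the group before it posts prices. The sets $S_0,\dots,S_N$ partition $[T]$, so on every run
$$\sum_{j=0}^NV(S_j)\ge\mathsf{Opt}^{\mathrm S}. \tag{4}$$

**Lemma 7.1.** *On every run,*
$$\max_{a\in\mathcal G_K^+}\sum_{t\in S_0}u_t(a)\ge V(S_0)-\frac{MT}K-4, \tag{5}$$
$$\sum_{j=1}^N\max_{a\in\mathcal G_K}\sum_{t\in S_j}u_t(a)\ge\sum_{j=1}^NV(S_j)-\frac{MT}N-(1+M)E_K. \tag{6}$$

*Proof.* A pair with $q-p\le2/K$ earns at most $2T/K$. Any other pair rounds into $\mathcal G_K^+$ and loses at most $2T/K$ in revenue. So some $a\in\mathcal G_K^+$ has $r_{S_0}(a)\ge\rho_{S_0}-2T/K$. On $S_0$ we have $\lambda_t\ge M/2=4\ln T$ and $r_t(a)\ge0$. Now (5) follows from Lemma 4.1 and $V(S_0)\le D_{S_0}(1)$.

On $S_j$ we have $|\lambda_t-jM/N|\le M/N$. Hence
$$\max_{a\in\mathcal G_K}\sum_{t\in S_j}u_t(a)\ge D_{S_j}(jM/N)-\frac{M|S_j|}N-(1+M)\sum_{t\in S_j}e_t.$$
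Weak duality and a sum over $j$ give (6). $\square$

**Proof of Theorem 3.1.** Take $K=N=\lceil T^{1/5}\rceil$ and $\mathcal Y=\{(0,1)\}$. Let $\mathcal H=\mathcal G_K^+\times(\mathcal G_K)^N$, where the expert $(a^0,\dots,a^N)$ recommends $a^j$ on $S_j$. Then $\ln|\mathcal H|=\mathcal O(N\log T)$. Proposition 6.2 and (4)–(6) give
$$\mathsf{Alg}\ge\mathsf{Opt}^{\mathrm S}-\mathcal O\big(T^{4/5}\log^2T+E_K\log T\big).$$
Lemma 5.1 completes the proof. $\square$

The weights factor over the groups. The algorithm thus consists of $N+1$ separate learners and takes $\mathcal O(K^2)$ arithmetic operations per round.

For Theorem 3.4(a), we replace this large family by a single *advisor*, which learns from spare probes alone. Appendix C constructs it.

**Lemma 7.2.** *Let $K,N\le T$, with $N$ a power of two. There are a set $\mathcal Y$ and recommendations $h^\circ_t$, computed from past observations, such that with probability at least $1-2/T$,*
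$$\sum_{t\notin S_0}u_t(h_t^\circ)\ge\sum_{j=1}^N\max_{a\in\mathcal G_K}\sum_{t\in S_j}u_t(a)-\mathcal O(MC_\sigma)-\tilde{\mathcal O}\big(N\sqrt{KT}+T/N\big).$$

**Proof of Theorem 3.4(a).** Take $K=\lceil T/R\rceil$ and a power of two $N\in[R^{1/4},2R^{1/4})$. An expert uses a fixed pair of $\mathcal G_K^+$ in saving rounds. In the other rounds, it either always uses a fixed pair of $\mathcal G_K$ or always follows the advisor.

We have $|\mathcal H|=\mathcal O(K^4)$ and $K^3=\mathcal O(R)$, so the error in Proposition 6.2 is $\tilde{\mathcal O}(R)$. By (5), the saving rounds contribute $V(S_0)-\tilde{\mathcal O}(R)$. It remains to choose the expert's behavior outside $S_0$.

*Fixed-price benchmark.* If $a$ is the rounding of $(p,p)$, it preserves all trades of $(p,p)$, and each of its trades has GFT and revenue at least $-1/K$. Thus $u_t(a)\ge g_t(p,p)-(1+M)/K$. Also $V(S_0)\ge g_{S_0}(p,p)$.

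*Distributional benchmark.* By Lemma 4.2, some $\pi$ has nonnegative revenue and GFT at least $\bar v-5/T$ under $\mathcal P$. By (2) and Lemma 5.1, its rounding $\hat\pi$ satisfies
$$\sum_{t\notin S_0}u_t(\hat\pi)\ge(T-|S_0|)\bar v-\mathcal O(MC)-\tilde{\mathcal O}(R).$$
Some pair in its support does at least as well. Now apply (3) to $S_0$ and to $[T]$.

*Segmentation benchmark.* Follow the advisor, and use Lemmas 5.1 and 7.2 with (4) and (6). Each of $N\sqrt{KT}$, $T/N$ and $R$ is $\mathcal O(TR^{-1/4})$. $\square$

## 8 No Algorithm Beats the Worst Segmentation

**Proof of Theorem 3.2.** Let $N=\lceil T^{1/3}\rceil$, and take a partition attaining $\mathsf{Opt}^{\mathrm S}$. Give each group a multiplier that minimizes its dual function on $[0,M]$, and round it to a multiple of $M/N$. Merge groups with equal multipliers.

The function $D_S(\lambda)$ is $|S|$-Lipschitz in $\lambda$ and subadditive in $S$. By Lemma 4.2, we obtain at most $N+1$ groups $S_j$, with multipliers $\kappa_1>\kappa_2>\cdots$, such that
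$$\sum_jD_{S_j}(\kappa_j)\le\mathsf{Opt}^{\mathrm S}+4+MT/N.$$
Present the groups in this order, each in a uniformly random internal order. By (1), $\mathsf{Alg}$ is at most the sum over all rounds of $\mathsf{GFT}_t+\kappa_j\mathsf{Rev}_t$, where $j$ is the group of round $t$.

Consider a round in which the unused part of $S=S_j$ is $A$, with $|A|=i$. Given the past, the next distribution is uniform over $A$ and independent of the prices. By (2), the conditional expectation of this round's term is at most
$$\frac{D_A(\kappa_j)}{i}\le\frac{D_S(\kappa_j)}{|S|}+(3+M)\Big\|\frac{F_A}{i}-\frac{F_S}{|S|}\Big\|_\infty .$$

The set $A$ is a uniform $i$-subset of $S$. We claim that the expected norm is $\mathcal O(\sqrt{\ln T/i})$. Under the average law of $S$, take the open and closed half-lines at the quantiles of order $1/T,2/T,\dots,1$ of each coordinate, along with the empty set and the whole line. Every quadrant $\{s\le p,\ b\ge q\}$ lies between two products of such sets whose masses differ by at most $2/T$. There are $\mathcal O(T^2)$ products. Hoeffding's inequality holds for sampling without replacement [Hoeffding, 1963], so a union bound proves the claim.

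Summing over $i$ and $j$, and using $\sum_j\sqrt{|S_j|}\le\sqrt{(N+1)T}$, we get
$$\mathbb E[\mathsf{Alg}]\le\mathsf{Opt}^{\mathrm S}+\mathcal O\big(MT/N+M\sqrt{NT\ln T}\big).$$
This holds on average over the ordering, hence for some fixed ordering. $\square$

## 9 Lower Bounds on the Regret

We use the principle, introduced to bilateral trade by Cesa-Bianchi et al. [2023], of hiding a slightly better price that only expensive queries can detect. Call a pair *costly* if $p\ge\frac12$ and $q>\frac78$. Appendix D proves the following lemma, whose third property is the main new ingredient.

**Lemma 9.1.** *There are absolute constants $w\in(0,\frac1{100}]$ and $c\in(0,1)$ with the following property. Put $\beta=c/\ln^7T$. Let $m\le T$ be an integer, let $N\le\beta m$ be a power of two, and put $\varepsilon=w^2/(512m)$.*

*Then there are disjoint intervals $I_1,\dots,I_m$, multipliers $\kappa_1>\dots>\kappa_N>0$, numbers $v_j$, and $\frac15$-smooth laws $\mu_{j,x}$ for $j\in[N]$ and $x\in\{0,\dots,m\}$, satisfying the following with $I_0=\emptyset$.*

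1. *Under $\mu_{j,x}$, we have $g(\frac34,\frac34)=v_j$, and every pair satisfies*
$$(g+\kappa_jr)(p,q)\le v_j+\varepsilon\,\mathbb I(p\in I_x)-\tfrac1{32}\,\mathbb I\big((p,q)\text{ is costly}\big).$$
2. *Two-bit feedback has the same law under $\mu_{j,0}$ and $\mu_{j,x}$, unless the pair is costly and $p\in I_x$. In that case, the KL divergence of the first law from the second is at most $w^4/m^2$.*
3. *Fix any $x_1,\dots,x_N\in[m]$. Suppose each round $t$ has law $\mu_{j,x_j}$ or $\mu_{j,0}$ for some $j=j(t)$, and that $T'$ rounds are of the first kind. Then*
$$\mathsf{Opt}^{\mathrm S}\ge\sum_tv_{j(t)}+\varepsilon T'/5.$$

In both proofs below, $N$ is the largest power of two not exceeding $\beta m$. We divide time into $N$ consecutive phases of length $\lfloor T/N\rfloor$ or $\lceil T/N\rceil$, and draw $x_1,\dots,x_N$ independently and uniformly from $[m]$. Phase $j$ uses only $\mu_{j,x_j}$ and $\mu_{j,0}$. Let $V_0=\sum_tv_{j(t)}$.

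A *hit* is a round with law $\mu_{j,x_j}$ and $p_t\in I_{x_j}$. By (1) and property 1,
$$\mathbb E[\mathsf{Alg}]\le V_0+\mathbb E\big[\varepsilon\cdot\#\text{hits}-\tfrac1{32}\cdot\#\text{costly rounds}\big]. \tag{7}$$

Fix a phase $j$ of length $n$, and condition on the earlier history, which is independent of $x_j$. Let $\mathbb P_x$ be the law of the phase's transcript under $\mu_{j,x}$, stopped after the $m^3$-th costly round if there is one. Let $n_x$ count the rounds of this transcript with $p_t\in I_x$.

Property 2 and the chain rule give $\sum_{x=1}^m\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le mw^4$. By Pinsker's and Jensen's inequalities, any $[0,1]$-valued functions $Y_x$ of the stopped transcript satisfy
$$\frac1m\sum_{x=1}^m\mathbb E_x[Y_x]\le\frac1m\sum_{x=1}^m\mathbb E_0[Y_x]+w^2. \tag{8}$$

**Proof of Theorem 3.3.** Take $m=\lceil(2T/\beta)^{1/5}\rceil$, so that every phase has length $n\le m^4$. Use $\mu_{j,x_j}$ throughout phase $j$.

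If a phase has at least $m^3$ costly rounds, its contribution to the bracket in (7) is at most $\varepsilon m^4-m^3/32<0$. Otherwise the stopped transcript is the whole phase. In both cases the contribution is at most $\varepsilon n_{x_j}$.

Apply (8) with $Y_x=n_x/n$, noting that $\sum_xY_x\le1$. The expected contribution is at most $\varepsilon n(1/m+w^2)\le\varepsilon n/10$. Thus $\mathbb E[\mathsf{Alg}]\le V_0+\varepsilon T/10$ for some fixed choice of the $x_j$. Property 3 gives $\mathsf{Opt}^{\mathrm S}\ge V_0+\varepsilon T/5$. The regret is at least $\varepsilon T/10=\Omega(T^{4/5}/\log^{7/5}T)$. $\square$

**Proof of Theorem 3.4(b).** Take $m=\lceil(512R/\beta)^{1/4}\rceil$, so that $Nm^3\ge256R$. Phase $j$ starts with $\mu_{j,x_j}$. Once it contains $m^3$ costly rounds or $m^4$ hits, the adversary switches to $\mu_{j,0}$ for the rest of the phase.

Apply (8) with $Y_x=\mathbb I(n_x\ge m^4)$, noting that $\sum_xY_x\le n/m^4$. The probability that a phase reaches $m^4$ hits is at most $n/m^5+w^2$. This is at most $\frac14$, because $n/m^5=\tilde{\mathcal O}(T/R^{3/2})=o(1)$.

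Let $\theta_j$ be the probability that phase $j$ has at least $m^3$ costly rounds. Each phase has at most $m^4$ hits, so (7) gives
$$\mathbb E[\mathsf{Alg}]\le V_0+\varepsilon Nm^4-\frac{m^3}{32}\sum_j\theta_j.$$
Property 1 gives $\mathsf{Opt}^{\mathrm F}\ge V_0$. The hypothesis on the algorithm therefore forces
$$\sum_j\theta_j\le32\,(R+\varepsilon Nm^4)/m^3\le N/4.$$
In expectation, at least $N/2$ phases never switch, and these contain at least $T/4$ rounds. By property 3,
$$\mathbb E[\mathsf{Opt}^{\mathrm S}-\mathsf{Alg}]\ge\varepsilon\,(T/20-Nm^4).$$
If $Nm^4\le T/40$, this is $\tilde\Omega(TR^{-1/4})$, and we fix the $x_j$ accordingly. Otherwise $T=\tilde{\mathcal O}(R^{5/4})$, so $TR^{-1/4}=\tilde{\mathcal O}(T^{4/5})$, and Theorem 3.3 gives the claim. $\square$

## A Additional Related Works

Against the best fixed price, tight GBB rates are known for one-bit and two-bit feedback [Chen et al., 2025], for semi feedback [Jin, 2026], and when the balance earns interest [Ma et al., 2026]. The last paper also shows that, without interest, the optimal competitive ratio against $\mathsf{Opt}^{\mathrm D}$ is $2$. That result describes the worst market, whereas Theorems 3.1 and 3.2 describe each market.

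In constrained online learning, the failure of hindsight benchmarks goes back to Mannor et al. [2009] and reappears as the spend-or-save dilemma of Immorlica et al. [2022]. Bernstein and Shimkin [2013] attain the convex-hull benchmark efficiently in finite games in which the opponent's actions are observed. Braverman et al. [2025, 2026] instead restrict the comparator to spend close to a given schedule.

## B Omitted Proof From Section 6

**Proof of Lemma 6.1.** Let $W_t=\sum_h\omega_t(h)$. Since $1/(1+z)\le1-z+z^2$ for $z\ge0$,
$$\mathbb E_t[W_{t+1}]\le W_t\exp\big(-\eta\langle y_t,\ell_t\rangle+\eta^2\Sigma\big).$$
Apply Markov's inequality to the resulting supermartingale. With probability at least $1-1/T$,
$$W_{T+1}\le T\exp\Big(-\eta\sum_t\langle y_t,\ell_t\rangle+\eta^2\Sigma T\Big).$$
For each $h$, the product $\prod_t(1+\eta\hat\ell_t(h))e^{-\eta\ell_t(h)}$ has expectation at most $1$. With probability at least $1-1/T$, all these products are at most $T|\mathcal H|$. Then, for every $h$,
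$$W_{T+1}\ge\omega_{T+1}(h)\ge\frac{\exp(-\eta\sum_t\ell_t(h))}{T|\mathcal H|^2}.$$
Compare the two bounds and take logarithms. $\square$

## C Omitted Proof From Section 7

The construction uses a sparse grid [Smolyak, 1963]. See Castiglioni et al. [2026] for uniform estimation of multi-dimensional CDFs in the i.i.d. setting.

**Proof of Lemma 7.2.** Write $N=2^k$ and let
$$\mathcal Y=[0,1]^2\cap\bigcup_{i=0}^k\big(2^{-i}\mathbb Z\times2^{-(k-i)}\mathbb Z\big),\qquad|\mathcal Y|\le4(k+1)N.$$

*Approximation.* Let $p^{(i)}$ be $p$ rounded down to a multiple of $2^{-i}$, and let $q^{(i)}$ be $q$ rounded up to one. The quadrant $[0,p]\times[q,1]$ contains the disjoint rectangles
$$[0,p^{(0)}]\times[q^{(k)},1]\qquad\text{and}\qquad(p^{(i-1)},p^{(i)}]\times[q^{(k-i)},1],\quad i=1,\dots,k.$$
Rectangle $i$ has width at most $2^{-i}$ and misses height at most $2^{-(k-i)}$. The remaining strip $(p^{(k)},p]$ has width at most $2^{-k}$. So the uncovered area is at most $(k+2)/N$.

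Let $\tilde F_t(p,q)$ be the total $\mathcal L_t$-mass of the rectangles. It is a signed sum of $2k+1$ values of $F_t$ on $\mathcal Y$. Define $\tilde u_t$ by substituting $\tilde F_t$ in (2), with $\lambda=\lambda_t$. For $t\notin S_0$,
$$|\tilde u_t(a)-u_t(a)|\le(3+M)\Big(\frac{k+2}{\sigma N}+c_t\Big). \tag{9}$$
Moreover, $\tilde u_t(a)=\sum_{y\in\mathcal Y}\alpha_yF_t(y)$. The coefficients $\alpha_y$ depend only on $a$ and $\lambda_t$, and $\sum_y|\alpha_y|\le\Gamma:=(3+M)(2k+1)$.

*Learning.* For $t\notin S_0$, set
$$\hat\ell^\circ_t(a)=\Gamma-\sum_y|\alpha_y|+K|\mathcal Y|\cdot\mathbb I(\text{round $t$ is a spare probe})\,\big(|\alpha_{a_t}|-\alpha_{a_t}Z_t\big).$$
This estimate is nonnegative and has conditional mean $\Gamma-\tilde u_t(a)$. Its second moment is at most $2\Gamma^2+8K|\mathcal Y|\Gamma^2=\tilde{\mathcal O}(KN)$.

The advisor runs the update of Lemma 6.1 over tuples $(a^1,\dots,a^N)\in(\mathcal G_K)^N$. A tuple is charged $\hat\ell_t^\circ(a^j)$ on $S_j$ and $0$ on $S_0$. On $S_j$, the recommendation $h_t^\circ$ is the law of $a^j$ under the normalized weights. With the optimal $\eta$, Lemma 6.1 bounds the regret for $\tilde u$ by $\tilde{\mathcal O}(N\sqrt{KT})$. Applying (9) to both sides finishes the proof. $\square$

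## D Omitted Proofs From Section 9

### D.1 Encoding an Order in Few Dimensions

We need the known fact that the greater-than relation can be realized with inverse polylogarithmic margin (see Linial and Shraibman [2009] for margin complexity). We prove the form that we use.

**Lemma D.1.** *Let $N$ be a power of two, $L=1+\log_2N$ and $d=128L^5$. There are $\xi_1,\dots,\xi_N\in[-1,1]^d$ and probability vectors $\nu_0,\dots,\nu_N$ on $[d]$ such that*
$$\langle\xi_j,\nu_i\rangle\ge\frac1{4L^2}\quad\text{if }j>i,\qquad\qquad\langle\xi_j,\nu_i\rangle\le-\frac1{4L^2}\quad\text{if }j\le i.$$

*Proof.* Let $d'=d/2$. Give each of the $2N-1$ dyadic intervals $I\subseteq[N]$ an independent uniform vector $\chi_I\in\{\pm1\}^{d'}$. For $I\ne J$, Hoeffding's inequality gives
$$\mathbb P\big(|\langle\chi_I,\chi_J\rangle|>d'/(4L^2)\big)\le2e^{-2L}.$$
There are fewer than $2N^2$ pairs, so we can fix vectors for which none of these events occurs.

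Let $\xi'_j=\sum_{I\ni j}\chi_I$, a sum of $L$ terms. Partition each of $\{1,\dots,i\}$ and $\{i+1,\dots,N\}$ into at most $L$ dyadic intervals. Let $\nu_i'$ be the sum of the $\chi_I$ over the second partition minus their sum over the first.

Exactly one of these intervals contains $j$. It contributes $d'$ to $\langle\xi_j',\nu_i'\rangle$ if $j>i$, and $-d'$ otherwise. There are at most $2L^2$ cross terms, with total absolute value at most $d'/2$. Also $0<\|\nu_i'\|_1\le2Ld'$. It remains to set
$$\xi_j=\frac{(\xi_j',-\xi_j')}{L},\qquad\nu_i=\frac{\big((\nu_i')^+,(\nu_i')^-\big)}{\|\nu_i'\|_1}.\qquad\square$$

### D.2 Proof of Lemma 9.1

All constants hidden in $\mathcal O(w)$ are absolute, and $w$ is chosen small enough. For an interval $I$, let $\Lambda_I(p)$ be the distance from $p$ to the complement of $I$, with $\Lambda_\emptyset=0$. Derivatives are taken almost everywhere.

**Construction.** Let $W=[\frac34-2w,\frac34+2w]$ and $\kappa_j=\frac16-wj/N$.

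- Split $[\frac34+w,\frac34+2w]$ into equal intervals $I_1,\dots,I_m$.
- Split $[\frac34-2w,\frac34-w]$ into equal intervals $J_1,\dots,J_d$, with midpoints $\bar p_1,\dots,\bar p_d$.

The seller's CDF in phase $j$ is
$$G_j(p)=p+\sum_{k=1}^d\frac{w^2\,\xi_{j,k}}{\frac34-\bar p_k}\,\Lambda_{J_k}(p).$$
It satisfies $|G_j'-1|\le w$, and $G_j(p)=p$ outside the intervals $J_k$. Define
$$\phi_j(p)=\big(\tfrac78-p+\kappa_j(\tfrac34-p)\big)G_j'(p)-\kappa_jG_j(p).$$
This expression vanishes when $p=G_j(p)=\frac34$, $G_j'(p)=1$ and $\kappa_j=\frac16$. Hence $|\phi_j|=\mathcal O(w)$ on $W$.

Let $\psi$ equal $-1$ on $[\frac78,\frac{15}{16})$, $+1$ on $[\frac{15}{16},1]$, and $0$ elsewhere. Then $\int\psi=0$ and $\int b\,\psi(b)\,db=\frac1{256}$. The law $\mu_{j,x}$ is supported on $[0,1]\times[\frac34,1]$, with density
$$\mu_{j,x}(s,b)=4G_j'(s)+\Big(w\Lambda_{I_x}'(s)-256\,\phi_j(s)\,\mathbb I(s\in W)\Big)\psi(b).$$
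This function integrates to $1$ and equals $4+\mathcal O(w)\in[3,5]$. So it is a $\frac15$-smooth density.

**Property 1.** Let $U=g+\kappa_jr$ under $\mu_{j,x}$. At $q=\frac34$ every buyer accepts, so
$$r(p,\tfrac34)=(\tfrac34-p)G_j(p),\qquad\partial_pU(p,\tfrac34)=\phi_j(p)\,\mathbb I(p\notin W)+\frac{w}{256}\Lambda'_{I_x}(p). \tag{10}$$
Outside $W$,
$$\phi_j(p)=\tfrac43(\tfrac34-p)+(\kappa_j-\tfrac16)(\tfrac34-2p).$$
The first term has absolute value at least $8w/3$, and the second at most $5w/4$. So $\phi_j$ is positive to the left of $W$ and negative to its right. Put $v_j=\int_0^{3/4-2w}\phi_j$. Then
$$U(p,\tfrac34)\le v_j+\frac w{256}\Lambda_{I_x}(p),\quad\text{with equality on }W. \tag{11}$$
For $x\ne0$, the last term peaks at the midpoint of $I_x$ with value $\varepsilon$. Also $g(\frac34,\frac34)=U(\frac34,\frac34)=v_j$.

Lowering $q$ below $\frac34$ only loses revenue. For $q>\frac34$,
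$$\partial_qU=-\int_0^p\big(q-s+\kappa_j(q-p)\big)\mu_{j,x}(s,q)\,ds+\kappa_j\int_0^p\!\!\int_q^1\mu_{j,x}(s,b)\,db\,ds.$$
Substituting $\mu_{j,x}=4+\mathcal O(w)$ and $\kappa_j=\frac16+\mathcal O(w)$ gives
$$\partial_qU=4p\Big(\frac16+\frac{2p}3-\frac{4q}3\Big)+\mathcal O(wp)\le-\frac{2p}3+\mathcal O(wp)\le-\frac p2.$$
A costly pair therefore loses at least $\frac14\cdot\frac18=\frac1{32}$ relative to $(p,\frac34)$. With (11), this proves property 1.

**Property 2.** Let $\Psi(q)=\int_q^1\psi$. The difference $\mu_{j,x}-\mu_{j,0}=w\Lambda'_{I_x}(s)\psi(b)$ has zero marginals. So it changes the probability of each of the four outcomes by $\pm w\Lambda_{I_x}(p)\Psi(q)$. This vanishes unless $p\in I_x$ and $q\in(\frac78,1)$, and then the pair is costly.

In that case $|\Psi(q)|\le1-q\le\frac18$. Each outcome has probability at least $\frac35(1-q)$, because the density is at least $3$ and $\min\{p,1-p\}\ge\frac15$. Bounding the KL divergence by the $\chi^2$ divergence gives
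$$\mathrm{KL}\le\frac{4\,\big(w\Lambda_{I_x}(p)\big)^2(1-q)^2}{\frac35(1-q)}\le\big(w\Lambda_{I_x}(p)\big)^2\le\frac{w^4}{m^2}.$$

**Property 3.** Put $f_t=v_{j(t)}+\varepsilon/5$ on rounds of the first kind, and $f_t=v_{j(t)}$ on the others. For each $\lambda\ge0$, we construct one distribution $\pi_\lambda$ with
$$(g_t+\lambda r_t)(\pi_\lambda)\ge f_t\quad\text{for all }t. \tag{12}$$
Lemma 4.2 then gives $V(S)\ge\sum_{t\in S}f_t$ for every $S$, and the property follows.

Let $i$ be the number of indices $j$ with $\kappa_j\ge\lambda$, so that $\lambda>\kappa_j$ exactly when $j>i$. Let $\kappa_{j^*}$ be a multiplier nearest to $\lambda$, and let $p^*$ be the midpoint of $I_{x_{j^*}}$. The distribution $\pi_\lambda$ always sets $q=\frac34$. With probability $\theta$ it sets $p=p^*$. Otherwise it sets $p=\bar p_k$, with $k\sim\nu_i$.

We choose $\theta$ so that $r^0(p):=p(\frac34-p)$ has mean zero. Since $-r^0(p^*)$ and every $r^0(\bar p_k)$ lie in $[w/2,2w]$, we have $\theta\in[\frac15,\frac45]$.

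Consider a round with $j(t)=j$. By (10) and the definition of $G_j$,
$$r_t(\pi_\lambda)=(1-\theta)\,\frac{w^3}{2d}\,\langle\xi_j,\nu_i\rangle.$$
By Lemma D.1, this is positive if $\lambda>\kappa_j$ and negative otherwise. Its absolute value is at least $w^3/(40dL^2)$, which is at least $\beta$ for a small enough $c$. All seller prices used by $\pi_\lambda$ lie in $W$, so (11) gives
$$(g_t+\lambda r_t)(\pi_\lambda)\ge v_j+\beta|\lambda-\kappa_j|+\frac\varepsilon5\,\mathbb I\big(j=j^*\text{ and round $t$ is of the first kind}\big).$$
If $j=j^*$, this is at least $f_t$. If $j\ne j^*$, then
$$\beta|\lambda-\kappa_j|\ge\frac{\beta w}{2N}\ge\frac w{2m}\ge\varepsilon,$$
so it is again at least $f_t$. This proves (12). $\square$
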